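# SHARP STEP-SIZE LIMITS FOR THE CONSENSUS-BASED DISTRIBUTED LMS ALGORITHM WITH DEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how large the step-size of the consensus-based distributed least-mean square (D-LMS) algorithm may be when regressors are temporally dependent. For noise-free linear observations and ideal links, Schizas, Mateos and Giannakis obtained almost sure exponential convergence below an unspecified step-size threshold. In the same setting we prove an explicit convergence test and rate. They require uniformly integrable regressor power, stationary ergodic or summably strongly mixing regressors at each sensor, and a nonsingular sum of the local covariances. We then determine the worst-case threshold as the mixing time $\tau$ grows, for a fixed network, penalty and excitation level, and parameter dimension at least two. It has order $\tau^{-2/(q+1)}$ under a bound on moments of order $2q>2$. It is asymptotic to $1/(2\gamma\log\tau)$ under a sub-Gaussian bound of scale $\gamma$. For bounded regressors it tends to an explicit positive constant. All three limits exceed the order $1/\tau$ that block averaging provides.

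**Index Terms**— Distributed estimation, LMS algorithm, almost sure stability, mixing time

## 1. INTRODUCTION

Sensors that sample a slowly changing environment collect strongly dependent data. A wireless sensor network (WSN) that processes such data with an adaptive filter must choose its step-size $\mu$ accordingly. It is therefore useful to know how much of the stability range is lost to dependence.

The D-LMS algorithm of Schizas, Mateos and Giannakis enforces agreement among sensors through Lagrange multipliers. Their main result [1, Prop. 1] gives almost sure exponential convergence for $\mu<\mu_o$, when every sensor has uniformly mixing regressors with a nonsingular covariance. The proof uses stochastic averaging [2] and leaves $\mu_o$ unspecified. Stability and performance with noisy data were studied in [3, 4].

For network filters without multipliers, realization-wise stability with correlated regressors was treated in [5]. Cooperative excitation conditions, which need neither independence nor stationarity, were developed in [6] and recently applied to compressed communication [7]. These conditions are very general, but the analysis relies on normalized or bounded updates.

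Unbounded dependent regressors have been studied mostly for a single filter [8, 9, 10, 11], at sufficiently small step-sizes. The block method of [10] yields moment stability for general matrix products. It compares a random product with its mean over a block long enough for mixing, so it needs $\mu\tau$ to be small. The effect of $\tau$ on least-squares error rates was quantified in [12]. We know of no earlier work that determines its effect on the almost sure stability range with unbounded regressors, even for ordinary LMS.

The main contribution here is to determine this effect in the worst case. Proposition 1 replaces $\mu_o$ by an explicit test that remains effective when $\mu\tau$ is large. Proposition 2 gives matching upper and lower step-size limits for three classes of tails, in dimension at least two. As in [1, Prop. 1], the results concern noise-free data, and a step-size and penalty shared by all sensors.

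## 2. PROBLEM STATEMENT

The network is an undirected graph on $J$ sensors. The neighborhood $\mathcal N_j$ of sensor $j$ includes $j$ itself. We assume that:

**(a1)** The graph is connected.

At time $t\ge0$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. It keeps an estimate $\mathbf s_j(t)$ of an unknown vector $\mathbf s_0$. On the regressors we assume that:

**(a2)** The matrix $\mathbf K_j:=E[\mathbf h_j(t)\mathbf h_j^T(t)]$ does not depend on $t$, and $\{\|\mathbf h_j(t)\|^2\}_{t\ge0}$ is uniformly integrable.

For strictly stationary regressors, (a2) just means finite variance.

Let $\mathbf y(t)$ stack the errors $\mathbf y_j(t):=\mathbf s_j(t)-\mathbf s_0$. We call the algorithm *stable* if, with probability one (w.p. 1), every initialization gives
$$\limsup_{t\to\infty}t^{-1}\log\|\mathbf y(t)\|<0 .$$
Our goal is to find the step-sizes for which D-LMS is stable.

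## 3. THE D-LMS ALGORITHM

We recall the algorithm of [1]. Fix a set $\mathcal B$ of bridge sensors such that each $\mathcal B_j:=\mathcal N_j\cap\mathcal B$ is nonempty, and any two adjacent sensors lie in a common $\mathcal N_b$ with $b\in\mathcal B$. Let $c>0$ be the penalty coefficient and $e_j(t):=x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t)$. With ideal links, and the data index shifted by one relative to [1], the recursions are
$$\mathbf v_j^b(t)=\mathbf v_j^b(t-1)+c\big(\mathbf s_j(t)-\bar{\mathbf s}_b(t)\big),\tag{1}$$
$$\mathbf s_j(t+1)=\mathbf s_j(t)+\mu\Big[2\mathbf h_j(t)e_j(t)-\sum_{b\in\mathcal B_j}\big(\mathbf v_j^b(t)+c(\mathbf s_j(t)-\bar{\mathbf s}_b(t))\big)\Big],\tag{2}$$
$$\bar{\mathbf s}_b(t+1)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\big(c^{-1}\mathbf v_j^b(t)+\mathbf s_j(t+1)\big).\tag{3}$$
The values $\mathbf s_j(0)$, $\bar{\mathbf s}_b(0)$ and $\mathbf v_j^b(-1)$ are arbitrary.

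Write $\langle\mathbf y\rangle_b$ for the average of $\mathbf y_j$ over $j\in\mathcal N_b$. The topology enters through the symmetric matrix $\mathbf A=\mathbf A_0\otimes\mathbf I_p$ given by
$$(\mathbf A\mathbf y)_j=\sum_{b\in\mathcal B_j}(\mathbf y_j-\langle\mathbf y\rangle_b),\qquad \mathbf y^T\mathbf A\mathbf y=\sum_{b\in\mathcal B}\sum_{j\in\mathcal N_b}\|\mathbf y_j-\langle\mathbf y\rangle_b\|^2 .$$
By (a1), its kernel consists of the vectors with $\mathbf y_1=\dots=\mathbf y_J$. Let $\ell$ and $\Lambda$ be the smallest positive and the largest eigenvalue of $c\mathbf A$. Ordinary LMS is the case $J=1$, with the conventions $\Lambda=0$ and $1/\ell=0$.

## 4. STABILITY ANALYSIS OF D-LMS

From here on we adopt the observation model of [1]:

**(a3)** $x_j(t)=\mathbf h_j^T(t)\mathbf s_0$ for all $j$ and $t$.

We first reduce (1)–(3) to a recursion for two vectors. Set
$$\mathbf L:=\mu c\mathbf A,\qquad \mathbf S:=\mathbf L^{1/2},\qquad \mathbf P:=\mathbf I-\tfrac34\mathbf L .$$
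Let $\mathbf g(t)$ stack the vectors $2\mu\mathbf h_j(t)\mathbf h_j^T(t)\mathbf y_j(t)=-2\mu\mathbf h_j(t)e_j(t)$, and let $\mathbf v(t)$ stack the sums $\sum_{b\in\mathcal B_j}\mathbf v_j^b(t)$.

Equations (1) and (3) give $\sum_{j\in\mathcal N_b}\mathbf v_j^b(t)=\mathbf 0$ for $t\ge1$. Hence $\mathbf v(t)\in\operatorname{range}\mathbf A$ for $t\ge1$, and $\bar{\mathbf s}_b(t)=\langle\mathbf s(t)\rangle_b$ for $t\ge2$. Define $\mathbf w(t)\in\operatorname{range}\mathbf A$ by $\mathbf S\mathbf w(t)=\mu\mathbf v(t)-\frac12\mathbf L\mathbf y(t)$. For $t\ge2$, (1) and (2) become
$$\begin{aligned}\mathbf y(t+1)&=(\mathbf I-\tfrac32\mathbf L)\mathbf y(t)-\mathbf S\mathbf w(t)-\mathbf g(t),\\ \mathbf w(t+1)&=\mathbf w(t)+\mathbf S\mathbf m(t),\qquad \mathbf m(t):=\tfrac12\big(\mathbf y(t)+\mathbf y(t+1)\big).\end{aligned}\tag{4}$$

Choose a power level $\beta>0$ such that
$$\delta:=1-\mu\big(\beta+\tfrac34\Lambda\big)>0 .\tag{5}$$
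Then $(\delta+\mu\beta)\mathbf I\preceq\mathbf P\preceq\mathbf I$. Call time $t$ *regular* if $Z(t):=\max_j\|\mathbf h_j(t)\|^2\le\beta$. Omitting time arguments, define the energy and the dissipation
$$V:=\mathbf y^T(\mathbf I-\tfrac14\mathbf L)\mathbf y+\mathbf y^T\mathbf S\mathbf w+\mathbf w^T(2\mathbf P^{-1}-\mathbf I)\mathbf w,$$
$$D:=4\mu\delta\sum_je_j^2+\mathbf m^T\mathbf L\mathbf P^{-1}\mathbf m+\mathbf w^T\mathbf L\mathbf P^{-1}\mathbf w .$$

Recursion (4) has the form of the EXTRA method [13] with time-varying costs. For fixed costs, Li and Yan [14] proved an energy inequality with the same factor $3/4$, which also appears in the bound for the averaged system in [1]. The next lemma is a counterpart suited to our purpose.

**Lemma 1:** *Under (a1), (a3) and (5), for $t\ge2$,*
$$\tfrac13\|\mathbf y\|^2\le V\le\|\mathbf y\|^2+2\mathbf w^T\mathbf P^{-1}\mathbf w .\tag{6}$$
*At regular times, $V(t+1)\le V(t)-D(t)$. At all times, $V(t+1)\le(1+4\mu Z(t)/\delta)^2\,V(t)$.*

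*Proof:* The bounds (6) follow from $|\mathbf y^T\mathbf S\mathbf w|\le\frac14\mathbf y^T\mathbf L\mathbf y+\|\mathbf w\|^2$, $\mathbf L\preceq\frac43\mathbf I$ and $\mathbf P^{-1}\succeq\mathbf I$. We claim that
$$V(t+1)-V(t)=-2\mathbf y^T\mathbf g+\mathbf g^T\mathbf P^{-1}\mathbf g-\mathbf m^T\mathbf L\mathbf P^{-1}\mathbf m-\mathbf w^T\mathbf L\mathbf P^{-1}\mathbf w .\tag{7}$$
Treat $\mathbf g$ as a free input and work in an orthonormal eigenbasis of $\mathbf L$. It suffices to check one coordinate, and the case $L=0$ is immediate.

For $L>0$ put $a=Sw$, so that $V=(1-L/4)y^2+ya+(2/P-1)a^2/L$. One step sends $(y,a)$ to $(2m-y,\ a+Lm)$. The increment of $V$ is therefore
$$(4-L)(m^2-my)+(2ma+2Lm^2-2ya-Lmy)+(2/P-1)(2am+Lm^2).$$
Since $4P+2L=4-L$, this equals
$$-2y(2m+a)+\big[(2m+a)^2-Lm^2-a^2\big]/P .$$
By (4), $2m+a=2Py-g$. Substitution gives (7).

Now $\mathbf y^T\mathbf g=2\mu\sum_je_j^2$, and at a regular time $\|\mathbf g\|^2\le4\mu^2\beta\sum_je_j^2$. The first two terms on the right of (7) then sum to at most
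$$-4\mu\,\frac{\delta}{\delta+\mu\beta}\sum_je_j^2\le-4\mu\delta\sum_je_j^2 .$$
At any time, (6) and (7) bound the increment by $\|\mathbf g\|^2/\delta\le12\mu^2Z^2V/\delta$. This implies the last assertion. ∎

To turn dissipation into convergence we need two more assumptions. Let $\alpha_{j,s}$ be the supremum of $|\Pr(H_1\cap H_2)-\Pr(H_1)\Pr(H_2)|$ over all $t$, all events $H_1$ determined by $\{\mathbf h_j(u)\}_{u\le t}$, and all events $H_2$ determined by $\{\mathbf h_j(u)\}_{u\ge t+s}$. We call
$$\tau_j:=1+\sum_{s\ge1}\alpha_{j,s}$$
the *mixing time* of sensor $j$.

**(a4)** For each $j$, either $\tau_j<\infty$, or $\{\mathbf h_j(t)\}$ is strictly stationary and ergodic.

**(a5)** $J^{-1}\sum_j\mathbf K_j\succeq\sigma\mathbf I$ for some $\sigma>0$.

The dependence between different sensors is unrestricted, and every $\mathbf K_j$ may be singular. The uniform mixing coefficients of [1] satisfy $\alpha_{j,s}\le\phi_{j,s}^{1/2}$, so the condition $\sum_s\phi_{j,s}^{1/2}<\infty$ used there implies (a4).

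We will use two standard covariance inequalities [15, Sec. 1.2]. If the $\sigma$-fields generated by $\xi$ and $\zeta$ have strong mixing coefficient $\alpha$, then
$$|\operatorname{Cov}(\xi,\zeta)|\le4\alpha\|\xi\|_\infty\|\zeta\|_\infty,\qquad|\operatorname{Cov}(\xi,\zeta)|\le8\alpha^{1/2}\|\xi\|_4\|\zeta\|_4 .\tag{8}$$

By (a2), we can choose $M\ge\max_j\operatorname{tr}\mathbf K_j$ and $R\ge\sigma$ such that
$$E\big[\|\mathbf h_j(t)\|^2\,1\{\|\mathbf h_j(t)\|^2>R\}\big]\le\sigma/4\quad\text{for all }j,t .$$
Put $\mathbf X_j(t):=\mathbf h_j(t)\mathbf h_j^T(t)\,1\{\|\mathbf h_j(t)\|^2\le R\}$. Choose a window length $T$ such that, for all $j$ and $t$,
$$E\Delta_j(t)\le\frac\sigma{16},\qquad\Delta_j(t):=\Big\|\frac1T\sum_{u=t}^{t+T-1}\big(\mathbf X_j(u)-E\mathbf X_j(u)\big)\Big\| .\tag{9}$$
For a stationary ergodic sensor, (9) holds for all large $T$ by the $L^1$ ergodic theorem. For a mixing sensor, applying (8) to each matrix entry gives $E\Delta_j^2(t)\le8p^2R^2\tau_j/T$. In particular, if all $\tau_j\le\tau$, we may take
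$$T=\lceil2048\,p^2R^2\tau/\sigma^2\rceil .\tag{10}$$
Finally, define
$$\eta:=\frac{\sigma\mu\delta^3}{2+16R/\ell+96\mu^2M^2T^2}.\tag{11}$$

The following estimate adapts the classical persistence-of-excitation argument for LMS [16, 17] to the multiplier dynamics. It places no restriction on $\mu T$.

**Lemma 2:** *Assume (a1), (a3) and (5). Let $W=\{t_0,\dots,t_0+T-1\}$, with $t_0\ge2$, consist of regular times, and suppose that*
$$\sum_{t\in W}\sum_j\mathbf X_j(t)\succeq\frac{\sigma JT}2\mathbf I,\qquad\sum_{t\in W}\sum_j\|\mathbf h_j(t)\|^2\le4MJT .\tag{12}$$
*Then $V(t_0+T)\le V(t_0)/(1+\eta T)$.*

*Proof:* Write $\mathbf y_j=\bar{\mathbf y}+\mathbf y_j^\perp$, where $\bar{\mathbf y}$ is the network average and $\perp$ denotes projection onto $\operatorname{range}\mathbf A$.

We first bound the disagreement. By (4), $\mathbf P\mathbf y=\mathbf m+\frac12\mathbf S\mathbf w+\frac12\mathbf g$, so
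$$\delta\|\mathbf y^\perp\|\le\|\mathbf m^\perp\|+\tfrac12\|\mathbf S\mathbf w\|+\tfrac12\|\mathbf g\| .$$
At a regular time, $D\ge\delta\|\mathbf g\|^2+\mu\ell\|\mathbf m^\perp\|^2+\|\mathbf S\mathbf w\|^2$, because $\mu\beta<1$. The Cauchy–Schwarz inequality and $\mu\ell<4/3$ give
$$\|\mathbf y^\perp\|^2\le\frac1{\delta^2}\Big(\frac1{\mu\ell}+\frac14+\frac1{4\delta}\Big)D\le\frac{2D}{\delta^3\mu\ell}.\tag{13}$$
Also $\mathbf w^T\mathbf P^{-1}\mathbf w\le D/(\mu\ell)$, so (6) yields
$$V\le J\|\bar{\mathbf y}\|^2+\frac{4D}{\delta^3\mu\ell}.\tag{14}$$
For $J=1$, both bounds hold because $\mathbf y^\perp=\mathbf w=\mathbf 0$.

We next bound the average. Let $\mathcal D:=\sum_{t\in W}D(t)$ and $\mathcal E:=\sum_{t\in W}\sum_je_j^2(t)\le\mathcal D/(4\mu\delta)$. Pick $t_*\in W$ with $D(t_*)\le\mathcal D/T$, and set $\mathbf z:=\bar{\mathbf y}(t_*)$. Averaging (4) over the sensors gives
$$\bar{\mathbf y}(t+1)-\bar{\mathbf y}(t)=\frac{2\mu}J\sum_j\mathbf h_j(t)e_j(t).$$
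By Cauchy–Schwarz and (12), $\|\mathbf z-\bar{\mathbf y}(t)\|^2\le16\mu^2MT\mathcal E/J$ for $t\in W$. Since $\mathbf z=\mathbf y_j(t)-\mathbf y_j^\perp(t)+(\mathbf z-\bar{\mathbf y}(t))$,
$$\mathbf z^T\mathbf X_j(t)\mathbf z\le3\big[e_j^2(t)+R\|\mathbf y_j^\perp(t)\|^2+\|\mathbf h_j(t)\|^2\|\mathbf z-\bar{\mathbf y}(t)\|^2\big].$$
Summing over $j$ and $t\in W$, and using (12) and (13), we obtain
$$\frac{\sigma JT}2\|\mathbf z\|^2\le\frac{3\mathcal D}{\mu\delta^3}\Big(\frac14+\frac{2R}\ell+16\mu^2M^2T^2\Big).$$
Insert this in (14) at time $t_*$ and use $\sigma\le R$. The result is $V(t_*)\le\mathcal D/(\eta T)$. Lemma 1 gives $V(t_0+T)\le V(t_*)$ and $\mathcal D\le V(t_0)-V(t_0+T)$, which completes the proof. ∎

The cost of irregular times depends only on the one-time distributions of the regressors. It is measured by
$$\Gamma:=\sum_j\sup_tEf\big(\|\mathbf h_j(t)\|^2\big),\qquad f(r):=\big[1+\log(1+4\mu r/\delta)\big]\,1\{r>\beta\}.\tag{15}$$

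**Proposition 1:** *Assume (a1)–(a5), and let $\mu,\beta>0$ satisfy (5). Then w.p. 1, for every initialization,*
$$\limsup_{t\to\infty}\frac1t\log\|\mathbf y(t)\|\le\Gamma-\frac\eta8 .\tag{16}$$
*In particular, D-LMS is stable whenever $\Gamma<\eta/8$.*

*Proof:* Put $F(t):=\sum_jf(\|\mathbf h_j(t)\|^2)$ and
$$U(t):=\sum_j\Big[\frac{4\Delta_j(t)}{\sigma J}+\min\Big\{1,\ \frac1{4MJT}\sum_{u=t}^{t+T-1}\|\mathbf h_j(u)\|^2\Big\}\Big].$$
By (9), $EU(t)\le\frac14+\frac14=\frac12$. The choice of $R$ gives $J^{-1}\sum_jE\mathbf X_j(u)\succeq\frac34\sigma\mathbf I$. Hence $U(t)\ge1$ whenever (12) fails on the window starting at $t$.

By Lemma 1, $V(t+1)\le e^{2F(t)}V(t)$ at all times, and $V(t+1)\le e^{2F(t)-2}V(t)$ at irregular times. Also $\eta T\le1$, because $\sigma\le M$. We claim that
$$V(t+T)\le V(t)\exp\Big\{2\sum_{u=t}^{t+T-1}F(u)-\frac{\eta T}2\big(1-U(t)\big)\Big\}.\tag{17}$$
If the window contains an irregular time, the spare factor $e^{-2}$ proves (17). If all its times are regular but (12) fails, then $V$ does not increase and $U(t)\ge1$. Otherwise Lemma 2 applies, and $(1+\eta T)^{-1}\le e^{-\eta T/2}$.

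Tile $\{2,\dots,n-1\}$ by consecutive windows, leaving at most two incomplete end pieces. Apply (17) on the windows and the one-step bound on the end pieces. There are $T$ possible offsets, and the geometric mean of the $T$ resulting inequalities is
$$V(n)\le V(2)\exp\Big\{2\sum_{t=2}^{n-1}F(t)-\frac\eta2\sum_{t=2}^{n-T}\big(1-U(t)\big)\Big\}.\tag{18}$$

Each summand $\xi_t$ in the definitions of $F(t)$ and $U(t)$ is a nonnegative function of at most $T$ consecutive regressors of one sensor. Its fourth moment is bounded in $t$, since the summands of $U$ are bounded and $f^4(r)=O(1+r)$. We check that
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\xi_t\le\sup_tE\xi_t\quad\text{w.p. 1}.\tag{19}$$
For a stationary ergodic sensor this is Birkhoff's theorem. For a mixing sensor, (8) and $\sum_{s=1}^n\alpha_{j,s}^{1/2}\le(n\tau_j)^{1/2}$ give $\operatorname{Var}\sum_{t<n}\xi_t=O(n^{3/2})$. Chebyshev's inequality and the Borel–Cantelli lemma then prove (19) along the cubes $n=i^3$. Nonnegativity extends it to all $n$.

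The event in (19) does not depend on the initialization. On it, (18) gives $\limsup n^{-1}\log V(n)\le2\Gamma-\eta/4$, and (16) follows from (6). ∎

**Corollary 1:** *Assume (a1)–(a4).*

*(i) If $\sum_j\mathbf K_j$ is nonsingular, there are $\mu_o,\kappa>0$ such that the left side of (16) is at most $-\kappa\mu$ w.p. 1, for each $\mu\in(0,\mu_o)$.*

*(ii) If also $\|\mathbf h_j(t)\|^2\le\gamma$ w.p. 1 for all $j,t$, then D-LMS is stable for every $\mu\in\big(0,1/(\gamma+\frac34\Lambda)\big)$.*

*(iii) If $\sum_j\mathbf K_j$ is singular, then D-LMS is not stable for any $\mu$.*

*Proof:* For (i), take $\beta=1/(2\mu)$ and $\mu\Lambda\le1/3$. Then $\delta\ge1/4$ and
$$f(r)\le18\mu r\,1\{2\mu r>1\}.\tag{20}$$
Uniform integrability gives $\Gamma=o(\mu)$ as $\mu\to0$, while $\eta/\mu$ stays bounded away from zero.

For (ii), take $\beta=\gamma$, so that $\Gamma=0$.

For (iii), a null vector $\mathbf z\ne\mathbf 0$ is orthogonal to all regressors w.p. 1. Then $\mathbf s_j=\bar{\mathbf s}_b=\mathbf s_0+\mathbf z$, with zero multipliers, is a fixed point of (1)–(3). ∎

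Part (i) extends [1, Prop. 1]. Uniform integrability is not listed among the hypotheses there, but some such condition is needed. For example, give all sensors the same regressors, independent over time. Let the regressor at time $t$ be $t+2$ times a standard normal vector with probability $(t+2)^{-2}$, and zero otherwise. The covariance is $\mathbf I$, and the time average of the power tends to zero. Yet with probability $1/2$ all regressors vanish, so nothing is learned.

We now turn to the size of the stability range. Fix the network, the bridge set, $c$, $p$, $\sigma$, and one of the following tail conditions, imposed for all $j$ and $t$:

- **(B)** $\|\mathbf h_j(t)\|^2\le\gamma$ w.p. 1, where $p\sigma<\gamma$.
- **(G)** $E\exp(\|\mathbf h_j(t)\|^2/\gamma)\le H$, where $p\sigma<\gamma\log H$.
- **(M)** $E\|\mathbf h_j(t)\|^{2q}\le\gamma^q$, where $q>1$ and $p\sigma<\gamma$.

Here $\gamma>0$. By Jensen's inequality, (a5) already forces the non-strict versions of the restrictions on $\sigma$, so only the boundary case is excluded.

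Let $\mathcal C(\tau)$ be the class of regressor processes that satisfy (a2), (a5), the chosen tail condition, and $\max_j\tau_j\le\tau$. Let $\mu_*(\tau)$ be the supremum of all $\mu_o$ such that D-LMS is stable for every $\mu\in(0,\mu_o)$ and every process in $\mathcal C(\tau)$.

**Proposition 2:** *Assume (a1), (a3) and $p\ge2$. As $\tau\to\infty$,*
$$\mu_*(\tau)\to\frac1{\gamma+\frac34\Lambda}\qquad\text{under (B)},\tag{21}$$
$$\mu_*(\tau)=\frac{1+o(1)}{2\gamma\log\tau}\qquad\text{under (G)},\tag{22}$$
$$C_1\tau^{-2/(q+1)}\le\mu_*(\tau)\le C_2\tau^{-2/(q+1)}\qquad\text{under (M)},\tag{23}$$
*where $C_1,C_2>0$ do not depend on $\tau$. The lower bounds also hold for $p=1$.*

*Proof of the lower bounds:* Under (B), apply Corollary 1(ii). In the other two cases, $M$ and $R$ can be chosen from $\sigma$ and the tail condition alone. If $\delta$ is bounded below, (10) and (11) then give
$$\eta\ge\frac{\kappa\mu}{1+\mu^2\tau^2},\tag{24}$$
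with $\kappa>0$ independent of $\mu$, $\tau$ and the process.

Under (M), take $\beta=1/(2\mu)$ and $\mu\Lambda\le1/3$. By (20), $\Gamma\le9J(2\mu\gamma)^q$. Thus $\Gamma/\eta$ is at most a constant times $\mu^{q-1}+\mu^{q+1}\tau^2$. If $C_1$ is small enough, $\Gamma/\eta<1/8$ for all $\mu\le C_1\tau^{-2/(q+1)}$.

Under (G), fix $\varepsilon\in(0,1)$ and take $\beta=(1-\varepsilon)/\mu$. For small $\mu$ we have $\delta\ge\varepsilon/2$ and $\beta\ge\gamma$. Then $f(r)\le(1+8\mu r/\varepsilon)1\{r>\beta\}$, and $(1+8\mu r/\varepsilon)e^{-r/\gamma}$ decreases for $r\ge\gamma$. Hence $\Gamma\le JH(1+8/\varepsilon)e^{-\beta/\gamma}$, and
$$\Gamma/\eta\le C_\varepsilon\,(\mu^{-1}+\mu\tau^2)\,e^{-(1-\varepsilon)/(\mu\gamma)}.$$
For $\mu\le(1-\varepsilon)/(2\gamma\log\tau)$, the exponential is at most $\tau^{-2}$. The right side therefore tends to zero as $\tau\to\infty$, uniformly over this range of $\mu$. Proposition 1 applies, and $\varepsilon$ is arbitrary. ∎

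The upper bounds are proved in the next section.

## 5. WORST-CASE EXAMPLES

It is classical that LMS can converge slowly when the regressor direction turns slowly relative to the adaptation speed; see [16]. The error then stays nearly orthogonal to the regressor. We realize this effect with a finitely dependent process, and add rare large regressors aligned with the error. In every example all sensors receive the same regressor $\mathbf h(t)$.

**A slow random clock.** Choose $r_0$ as follows: $r_0=\gamma$ under (B), $p\sigma<r_0<\gamma\log H$ under (G), and $p\sigma<r_0<\gamma$ under (M). Fix an integer $k>5$ with $(1-5/k)r_0\ge p\sigma$. Let $n$ be the largest multiple of $p$ with $3k^2n\le\tau$, and put $N:=k^2n$. For large $\tau$ we have $n\ge\max\{2p,\tau/(6k^2)\}$.

Mark each integer independently with probability $1/(kn)$. Let $d_t'$ be the distance from $t$ to the nearest mark, and set $d_t:=\min\{d_t',N\}$. Then $|d_{t+1}-d_t|\le1$, and $d_t$ depends only on the marks in $[t-N,t+N]$.

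Each $\mathbf h(t)$ below is a function of $d_t$ and of fresh randomness at time $t$, which includes a uniform sign $\pm$. Such a process is zero-mean, strictly stationary and $2N$-dependent. Its mixing time is at most $2N+1\le\tau$.

Let $\mathbf u(d)$ be unit vectors such that $\sum_d\mathbf u(d)\mathbf u^T(d)=(n/p)\mathbf I$ over any $n$ consecutive integers. We claim that
$$E\big[\mathbf u(d_t)\mathbf u^T(d_t)\big]\succeq\frac{1-4/k}p\,\mathbf I .\tag{25}$$
Indeed, $\Pr(d_t'>l)=(1-1/(kn))^{2l+1}$, so $\Pr(d_t'=l)$ decreases for $l\ge1$. Group the values $1,\dots,N-n$ into blocks of length $n$. The left side of (25) is then at least $p^{-1}\mathbf I$ times
$$\sum_{i=1}^{k^2-1}n\Pr(d_t'=in)\ge\Pr(n<d_t'\le N)\ge1-\frac3k-e^{-2k}\ge1-\frac4k .$$

**Upper bound in (21).** Fix $\mu>1/(\gamma+\frac34\Lambda)$. Let $\mathbf u(d)$ have the coordinate pairs
$$\sqrt{2/p}\,\big(\cos(2\pi id/n),\ \sin(2\pi id/n)\big),\qquad i=1,\dots,\lfloor p/2\rfloor,$$
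followed by $1/\sqrt p$ if $p$ is odd. Trigonometric orthogonality shows that (25) applies. Hence $\mathbf h(t):=\pm\sqrt\gamma\,\mathbf u(d_t)$ belongs to $\mathcal C(\tau)$.

We have $\mathbf u(d)=\mathbf O^d\mathbf u(0)$ for a rotation $\mathbf O$ with $\|\mathbf O-\mathbf I\|\le\pi p/n$. Apply $\mathbf I_J\otimes\mathbf O^{-d_t}$ to $\mathbf y(t)$ and $\mathbf w(t)$; this map commutes with $\mathbf A$. In the new coordinates, every transition matrix of (4) is within $O(1/n)$ of the matrix $\boldsymbol\Phi$ produced by the constant regressor $\sqrt\gamma\,\mathbf u(0)$. The matrix $\boldsymbol\Phi$ does not depend on $n$.

For $J\ge2$, consider the mode formed by $\mathbf u(0)$ and a top eigenvector of $\mathbf A_0$. On this mode, $\boldsymbol\Phi$ has characteristic polynomial
$$(\lambda-1)\big(\lambda-1+\tfrac32\mu\Lambda+2\mu\gamma\big)+\tfrac12\mu\Lambda(\lambda+1).$$
Its value at $\lambda=-1$ is $4-3\mu\Lambda-4\mu\gamma<0$, so $\boldsymbol\Phi$ has an eigenvalue below $-1$. For $J=1$, the eigenvalue $1-2\mu\gamma$ is below $-1$.

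Choose $r>1$ below the spectral radius of $\boldsymbol\Phi$ and different from all eigenvalue moduli. Split the state as $\boldsymbol\xi_++\boldsymbol\xi_-$, according to moduli above and below $r$. There are norms and constants $r_-<r<r_+$ with
$$|\boldsymbol\Phi\boldsymbol\xi_+|\ge r_+|\boldsymbol\xi_+|,\qquad|\boldsymbol\Phi\boldsymbol\xi_-|\le r_-|\boldsymbol\xi_-| .$$
Use the maximum of these two norms on the whole space. Any matrix within $\min\{r_+-r,\ r-r_-\}$ of $\boldsymbol\Phi$ preserves the cone $|\boldsymbol\xi_-|\le|\boldsymbol\xi_+|$, and multiplies $|\boldsymbol\xi_+|$ there by at least $r$. So for large $\tau$, some solution of (4) grows exponentially. Its component $\mathbf y$ is unbounded, since otherwise $\mathbf w$ would grow at most linearly.

This solution arises from (1)–(3). Indeed, take $\bar{\mathbf s}_b(0)=\langle\mathbf s(0)\rangle_b$ and $\mathbf v_j^b(-1)=\boldsymbol\zeta_j-\langle\boldsymbol\zeta\rangle_b$. Then (4) holds from $t=0$, and $\boldsymbol\zeta$ can be chosen to give any $\mathbf w(0)\in\operatorname{range}\mathbf A$. Thus $\mu_*(\tau)\le\mu$ for large $\tau$, which proves (21). ∎

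**Unbounded regressors.** In the plane of the first two coordinates, set
$$\mathbf a(d):=\big(\cos\tfrac{\pi d}n,\ \sin\tfrac{\pi d}n\big),\qquad\mathbf a^\perp(d):=\big(-\sin\tfrac{\pi d}n,\ \cos\tfrac{\pi d}n\big).$$
Let $\mathbf u(d):=\mathbf a(d)$ if $d\bmod p\in\{0,1\}$. If $d\bmod p=i\ge2$, let $\mathbf u(d)$ be the $(i+1)$-th coordinate vector. Over $n$ consecutive integers, each of the residues $0$ and $1$ supplies $n/p\ge2$ directions equally spaced modulo $\pi$. Each therefore contributes $(n/2p)\mathbf I_2$ to $\sum_d\mathbf u(d)\mathbf u^T(d)$, and (25) applies.

Call $t$ *active* if $d_t\bmod p\in\{0,1\}$. A run of inactive times lies between two successive marks and uses at most $p-2$ values of $d_t'$, each at most twice. Hence any $2p$ consecutive times include an active one.

Fix $\varepsilon\in(0,1]$ and $\chi\in[0,1/k]$. Declare each active time a *spike* independently with probability $\chi$, and let
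$$\mathbf h(t):=\begin{cases}\pm\sqrt{(1+\varepsilon)/\mu}\ \mathbf a^\perp(d_t)&\text{at a spike},\\ \pm\sqrt{r_0}\ \mathbf u(d_t)&\text{otherwise.}\end{cases}\tag{26}$$
By (25), its covariance is at least $(1-1/k)(1-4/k)(r_0/p)\mathbf I\succeq\sigma\mathbf I$.

**Lemma 3:** *Suppose that $\nu:=2\mu r_0$ satisfies $\nu\le\varepsilon/2$ and $n\nu\ge51p$. With the regressors (26), w.p. 1 there is an initialization for which*
$$\liminf_{t\to\infty}\frac1t\log\|\mathbf y(t)\|\ge\frac{\chi\varepsilon}{2p}-\frac{100p}{\nu n^2}.\tag{27}$$

*Proof:* Start all $\mathbf s_j$ and $\bar{\mathbf s}_b$ at $\mathbf s_0+\mathbf a^\perp(d_0)$, with zero multipliers. The sensors remain in agreement, and their common error obeys
$$\mathbf z(t+1)=\big(\mathbf I-2\mu\mathbf h(t)\mathbf h^T(t)\big)\mathbf z(t).$$
It stays in the plane, so we can write $\mathbf z(t)=\xi\,\mathbf a(d_t)+\zeta\,\mathbf a^\perp(d_t)$. Put $\rho:=|\xi/\zeta|$.

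Each iteration consists of an update followed by a change of frame. An inactive update changes nothing. An ordinary active update multiplies $\xi$ by $1-\nu$. A spike multiplies $\zeta$ by $-(1+2\varepsilon)$. Since $(1+2\varepsilon)^{-1}\le1-\nu$, every active update multiplies $\rho$ by at most $1-\nu$.

The frame then turns by at most $\omega:=\pi/n$. Put $\bar\rho:=4p\omega/\nu$, so that $\omega\le\bar\rho\le1/4$. If $\rho\le\bar\rho$, the turn multiplies $|\zeta|$ by at least $1-\omega^2/2-\rho\omega$, and the new ratio is at most
$$\frac{\rho+\omega}{1-\omega^2/2-\rho\omega}\le\rho+2\omega .$$

Initially $\rho=0$. An active update takes any $\rho\le\bar\rho$ to at most $\bar\rho-4p\omega$, and at most $2p$ turns precede the next active update. By induction, $\rho\le\bar\rho$ at all times. Each turn therefore multiplies $|\zeta|$ by at least
$$1-5p\omega^2/\nu\ge e^{-10p\omega^2/\nu}\ge e^{-100p/(\nu n^2)} .$$
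By the ergodic theorem, spikes have limiting frequency at least $\chi/(2p)$. Each adds $\log(1+2\varepsilon)\ge\varepsilon$ to $\log|\zeta|$. This proves (27). ∎

**Upper bounds in (22) and (23).** Under the hypotheses of Lemma 3, D-LMS diverges if
$$\chi\varepsilon\nu n^2>200p^2 .\tag{28}$$

Under (G), fix $\varepsilon\in(0,1]$ and take
$$\mu=\frac{1+2\varepsilon}{2\gamma\log\tau},\qquad\chi=\big(H-e^{r_0/\gamma}\big)\,e^{-(1+\varepsilon)/(\mu\gamma)}.$$
The process (26) satisfies (G), and $\chi$ is a positive constant times $\tau^{-2(1+\varepsilon)/(1+2\varepsilon)}$. As $\tau\to\infty$ we have $\chi\to0$, $\nu\to0$, $n\nu\to\infty$ and $\chi\nu n^2\to\infty$. So Lemma 3 applies and (28) holds for large $\tau$. Since $\varepsilon$ is arbitrary, (22) follows.

Under (M), take
$$\varepsilon=1,\qquad\mu=C_2\tau^{-2/(q+1)},\qquad\chi=(\gamma^q-r_0^q)(\mu/2)^q .$$
The process (26) satisfies (M). Again $\chi\to0$ and $\nu\to0$, while $n\nu\to\infty$ because $q>1$. The left side of (28) is at least a fixed positive multiple of $C_2^{q+1}$. A large $C_2$ therefore gives (23), and the proof of Proposition 2 is complete. ∎

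These examples are finitely dependent and have a nonsingular covariance at every sensor, so they meet all the hypotheses of [1]. Proposition 2 thus remains true if $\tau_j$ is replaced by the uniform mixing sum $1+\sum_{s\ge1}\phi_{j,s}^{1/2}$. Moreover, Lemma 3 with $\chi=0$ shows that the decay rate (24) has the correct worst-case order $1/(\mu\tau^2)$ when $\mu$ is small and $\mu\tau$ is large.

## 6. CONCLUSIONS

For noise-free data and ideal links, we obtained an explicit test and rate for almost sure exponential convergence of D-LMS under network-wide excitation. The test weighs two effects. Regressors of moderate power dissipate energy at a rate of order at least $\mu/(1+\mu^2\tau^2)$. Regressors whose power exceeds about $1/\mu$ can inject energy, at a rate controlled by their one-time distribution.

In dimension at least two, this balance gives the worst-case step-size limit for large mixing times on every connected network. The leading constant is exact for bounded and sub-Gaussian regressors, and the exponent is exact under a moment bound. A particular process may tolerate larger step-sizes. The corresponding limits for moment stability and for noisy links are not addressed here.
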